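\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\newcommand{\one}{\mathbf 1}
\newcommand{\Fb}{\overline F}

\title{Identification and estimation of vaccine effectiveness from test-negative data under arbitrary cluster-level confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boyer, Li, Shi and Tchetgen Tchetgen showed that the test-negative design (TND) identifies the marginal risk ratio among the vaccinated when unmeasured confounding is equal for test-positive and test-negative illness. This assumption generally fails if the two illnesses circulate in different communities and those communities differ in vaccine coverage. We prove that the same risk ratio remains point identified when equi-confounding holds only within clusters, such as clinics or neighborhoods. Unmeasured cluster-level factors may act in any way on vaccination, on either illness, on testing and on the vaccine effect. The clusters need not grow with the sample, and the only additional datum is which tested patients share a cluster. The cluster sizes, their distribution and the number of clusters without a tested patient may all be unknown. We require the sizes to be unbounded, to have finite moments, and to depend on the confounders only through a bounded scale factor. Counterexamples show that none of these three requirements can be dropped. For clusters of a fixed size we find the exact worst-case ambiguity in the risk ratio. When sizes are recorded, we show that the tail of their distribution governs the minimax rate, and we give a root-$n$ estimator, free of nuisance models, for sufficiently heavy tails.
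\end{abstract}

\section*{Introduction}

A test-negative study enrolls patients who present with a common set of symptoms, tests them for a target pathogen, and compares vaccination between those who test positive and those who test negative \cite{jackson}. Most causal analyses of the design assume that the recorded covariates suffice to control confounding \cite{schnitzer,andrews}. When they do not, one can use additional negative control variables \cite{li} or bound the strength of the confounding \cite{kundu}.

Boyer et al.\ \cite{boyer} gave a justification that needs neither. They assumed that unmeasured factors confound the two illnesses equally on the odds ratio scale, and proved that the marginal risk ratio among the vaccinated is then identified under TND sampling. Their result allows the vaccine effect to be heterogeneous.

Equi-confounding is plausible for a personal trait such as the tendency to seek care. It is much less plausible for the setting in which a person lives. An outbreak of the target pathogen may reach one neighborhood while other respiratory viruses spread in another, and coverage may differ between the two. Calendar time acts in the same way \cite{dean}. One would therefore like to assume equi-confounding only within narrowly defined clusters. Adding the cluster label to the covariates does not achieve this, because the formulas in \cite{boyer} then involve probabilities specific to each cluster, and a cluster may contribute only a few patients. The classical estimators for sparse strata \cite{mh,breslow} avoid these probabilities, but they estimate a common odds ratio and generally miss the marginal effect under heterogeneity.

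Two other bodies of work bear on this problem. In short panels and finely stratified studies, average effects are typically only partially identified, with bounds that narrow as the groups grow \cite{cfhn,ddl,lw}. In mixture models with a known kernel, or with enough observations per group, the entire mixing distribution can be recovered \cite{teicher,vs}. Neither settles the question for the TND, where the investigator sees only the tested members of each cluster and does not know how many members it has. As we show, the mixing distribution is then not identified.

In this article, we prove that the marginal risk ratio among the vaccinated is identified nonetheless. Our main result, Proposition~\ref{p:tnd}, contains the identification theorem of \cite{boyer} as the case with no cluster-level factor. We are not aware of an earlier point identification result for this effect that leaves both cluster-level confounding and effect heterogeneity unrestricted. We then show that our condition on cluster sizes cannot be dropped, determine exactly how much is lost with clusters of a fixed size, and study estimation. The quantitative results use Chebyshev approximation and moment matching, tools that we take from \cite{wy} and that \cite{ddl} apply to fixed effects logit models.

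\section*{Setup and observed data}

For each person, let $X\in\mathbb R^p$ denote the measured covariates and $V\in\{0,1\}$ vaccination. As in \cite{boyer}, the outcome is $Y=2$ for a positive test, $Y=1$ for a negative test and $Y=0$ for no test, and we keep their testing regime. The potential outcomes are $Y^0$ and $Y^1$.

The population consists of independent and identically distributed clusters. Each has a size $M$, with $0<\E M<\infty$, and an unmeasured factor $U$ taking values in an arbitrary space. Given $(U,M)$, the vectors $(X_i,V_i,Y_i^0,Y_i^1)$, $i=1,\dots,M$, are independent draws from a law $P_U$ that depends only on $U$. Thus $U$ can describe local coverage, the local intensity of each pathogen, access to testing and the circulating strain. Individual-level confounding is also allowed, since $V$ need not be independent of $(Y^0,Y^1)$ given $(X,U)$.

The \emph{cohort law} is the distribution of
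\[
O_{\rm cohort}=\bigl(M,\{(X_i,V_i,Y_i)\}_{i=1}^M\bigr).
\]
The \emph{TND law} is the distribution of the unordered list
\[
O_{\rm TND}=\{(X_i,V_i,Y_i):Y_i\ne0\},
\]
given that the list is not empty. A TND therefore records neither $M$ nor the clusters in which nobody was tested.

We use the following functions of $(U,X)$:
\begin{align*}
a&=P_U[V=1,Y=2\mid X], & b&=P_U[V=0,Y=2\mid X], & a^0&=P_U[V=1,Y^0=2\mid X],\\
c&=P_U[V=1,Y=1\mid X], & d&=P_U[V=0,Y=1\mid X], & c^0&=P_U[V=1,Y^0=1\mid X].
\end{align*}
The capitals $A,B,C,D$ count the members of a cluster in the four observed cells. When $X$ takes finitely many values, a subscript $x$ adds the event $X=x$. For example, $d_x=P_U[X=x,V=0,Y=1]$, and $D_x$ is the corresponding count. Finally, $(z)_k=z(z-1)\cdots(z-k+1)$ and $(z)_0=1$.

\section*{Causal estimand}

Our target is the marginal causal risk ratio among the vaccinated,
\[
\Psi=\frac{\E\bigl[\sum_{i=1}^M V_i\,\one(Y_i^1=2)\bigr]}{\E\bigl[\sum_{i=1}^M V_i\,\one(Y_i^0=2)\bigr]},
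\]
whose denominator we assume to be positive. For a person drawn at random from the population, this is $\Pr[Y^1=2\mid V=1]/\Pr[Y^0=2\mid V=1]$, the estimand of \cite{boyer}. Vaccine effectiveness is $1-\Psi$.

\section*{Illustrative example}

\subsection*{Pooling and matching both miss the marginal effect}

Suppose that there are no covariates, that $M$ is independent of $U$, and that clusters are of two equally common types. The risk of test-negative illness is $0.1$ in both, and there is no confounding within a cluster.

\begin{center}
\begin{tabular}{ccccccccc}
\toprule
Type & Coverage & $P_U[Y^0=2]$ & Risk ratio & $a$ & $b$ & $c$ & $d$ & $a^0$\\
\midrule
1 & 0.9 & 0.20 & 0.2 & 0.036 & 0.02 & 0.09 & 0.01 & 0.18\\
2 & 0.5 & 0.04 & 1.0 & 0.020 & 0.02 & 0.05 & 0.05 & 0.02\\
\bottomrule
\end{tabular}
\end{center}

Here $a^0=bc/d$ in each cluster, and $\Psi=\E a/\E a^0=0.28$. The formula of \cite{boyer}, applied to the pooled data, gives $\E a\,\E d/(\E b\,\E c)=0.60$. Comparing discordant case-control pairs within clusters gives $\E[AD]/\E[BC]\approx0.49$. An effectiveness of $72\%$ is thus reported as $40\%$ or $51\%$.

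\subsection*{Larger groups of patients carry the missing information}

Instead of pairs, count groups of $k+1$ patients from one cluster, made up of one case and $k$ controls. If $0<\E[(M)_{k+1}]<\infty$, then
\begin{equation}\label{e:example}
r_k=\frac{\E[A\,(D)_k]}{\E[BC\,(D)_{k-1}]}
=\frac{\E[(M)_{k+1}]\;\E[a\,d^k]}{\E[(M)_{k+1}]\;\E[bc\,d^{k-1}]}
=\frac{\E[a\,d^k]}{\E[a^0d^k]},\qquad k\ge1 .
\end{equation}
The unknown size distribution cancels, and clusters with no tested member contribute nothing. Each $r_k$ is therefore determined by the TND law. The last expression in \eqref{e:example} equals $\Psi$ at $k=0$. In the example,
\[
r_k=\frac{1.8+5^k}{9+5^k},
\]
and setting $k=0$ returns $0.28$. The data reveal only the ratio in \eqref{e:example}, and not its numerator and denominator separately. Our results show that the extrapolation to $k=0$ is still unique, with no model for $U$.

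\section*{Identification}

\subsection*{Identifiability conditions}

We use the following conditions, each understood to hold almost surely.
\begin{enumerate}[label=(A\arabic*)]
\item \emph{Consistency.} $Y_i=Y_i^{V_i}$.
\item \emph{No effect of vaccination on test-negative illness among the vaccinated.} $c^0=c$.
\item \emph{Equi-confounding within clusters.} $a^0d=b\,c^0$.
\item \emph{Overlap.} $d>0$ whenever $a^0>0$.
\item \emph{Cluster sizes.} There are constants $\mu_1,\mu_2,\ldots\in(0,\infty)$ and a bounded function $s(U)>0$, all unknown, such that
\[
\E[(M)_k\mid U]=\mu_k\,s(U)^k\qquad\text{for every }k\ge1 .
\]
\end{enumerate}

Conditions A1--A4 follow from the four assumptions of \cite{boyer} with $(X,U)$ in place of $X$. In particular, A3 is their equality of odds ratios with the denominators cleared. Together the conditions give
\begin{equation}\label{e:cell}
a^0=bc/d\quad\text{where }d>0,\qquad\qquad a^0=bc=0\quad\text{where }d=0 .
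\end{equation}
When $U$ is constant, this yields $\Psi=\E a/\E[bc/d]$, which is the identifying expression of \cite{boyer} and has the form of Miettinen's standardized ratio \cite{miettinen}. When $U$ varies, A3 places no restriction on how coverage, the two risks and the vaccine effect vary together across clusters. Equi-confounding given $X$ alone can then fail by any amount.

Condition A5 holds with $s=1$ if $M$ is independent of $U$, is unbounded and has finite moments of all orders. Poisson, negative binomial and rounded lognormal sizes are examples. It also allows informative sizes. For instance, $M$ may be Poisson with mean $\xi s(U)$, where $\xi>0$ is independent of $U$ and has an unknown distribution with finite moments. The expected number of tested patients in a cluster may be arbitrarily small.

\subsection*{Identification in a cohort study}

We begin with the easier case in which sizes are recorded, where there is an explicit formula. Let $\Fb(k)=\Pr[M\ge k]$. For $X$ with finitely many values, define
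\begin{equation}\label{e:ZW}
Z=\frac{A}{M\,\Fb(1)},\qquad
W=\sum_x\sum_{j=0}^{M-2}\frac{B_xC_x\,(M-D_x-2)_j}{\Fb(j+2)\,(M)_{j+2}},
\end{equation}
with $Z=0$ if $M=0$ and $W=0$ if $M<2$.

\begin{proposition}\label{p:cohort}
Suppose that A1--A4 hold, that $X$ takes finitely many values, and that $M$ is unbounded and independent of $U$. Then $\Psi=\E Z/\E W$.
\end{proposition}
\begin{proof}
See eAppendix 1.
\end{proof}

\begin{remark}
The statistic $W$ expands $1/d$ as a geometric series and lets the cluster size truncate the series at random. Reweighting a randomly truncated series is a standard way to remove bias in Monte Carlo estimation \cite{mcleish,rg}. Both $Z$ and $W$ vanish in clusters with no tested member, and neither uses the vaccination status of the untested. The formula can therefore be used in a TND if a census supplies the cluster sizes.
\end{remark}

\subsection*{Identification under test-negative sampling}

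Our main result needs no record of the sizes and allows general covariates.

\begin{proposition}\label{p:tnd}
Under A1--A5, $\Psi$ is identified by the TND law. That is, two populations that satisfy A1--A5 and have the same TND law have the same $\Psi$, even if they differ in the distribution of $U$, the distribution of $M$, the function $s$ and the constants $\mu_k$.
\end{proposition}
\begin{proof}
See eAppendix 1.
\end{proof}

The idea is as follows. Let $\Lambda$ be the random measure that gives the relative frequency of each type of tested patient in a cluster, and let $R$ be its total mass. The data determine the $k$th moments of $\Lambda$ only up to an unknown factor, which changes with $k$. However, if $\Lambda'$ fits the same data and is drawn independently, these factors cancel between $R'\Lambda$ and $R\Lambda'$, so the two have the same distribution. By \eqref{e:cell}, both the numerator and the denominator of $\Psi$ are expectations of functions of $\Lambda$ that are homogeneous of degree one. Their ratio is unchanged by an independent rescaling. This last invariance is familiar from the theory of zonoid equivalence \cite{mss}.

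\begin{remark}
Proposition~\ref{p:tnd} implies the identification theorem of \cite{boyer}. Take two populations that satisfy their assumptions and have the same law of $(X,V,Y)$ given $Y\ne0$. In each, group people at random into clusters of Poisson size with mean $1/\Pr[Y\ne0]$. Then A1--A5 hold with $U$ constant, and the two TND laws coincide. Hence so do the two values of $\Psi$.
\end{remark}

\begin{remark}
The distribution of $(a,b,c,d)$ is not identified, even up to a constant factor. Let $\xi\in(0,1]$ be a nonconstant cluster-level variable, independent of $U$. In one population, let $M$ be Poisson with mean $\xi$. In another, let $M$ be Poisson with mean $1$ and multiply every probability of being tested by $\xi$. The TND laws agree, although the cell probabilities differ by the random factor $\xi$. Thus Proposition~\ref{p:tnd} cannot be obtained by first recovering the mixing distribution.
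\end{remark}

\subsection*{Limits of identification}

Condition A5 makes the sizes unbounded, gives them moments of all orders, and limits their dependence on $U$. None of these three features can be dropped.

\begin{proposition}\label{p:sharp}
In each of the following settings there are two populations without covariates that satisfy A1--A4, have $a,b,c,d$ bounded away from zero, and have the same size distribution and TND law, but have different values of $\Psi$.
\begin{enumerate}[label=\upshape(\alph*)]
\item $M$ is independent of $U$ and has any prescribed bounded distribution.
\item $M$ is independent of $U$ and has a suitable unbounded distribution with $\E M^K<\infty$, for any prescribed integer $K\ge1$.
\item $M$ has any prescribed distribution, and its dependence on $U$ is unrestricted.
\end{enumerate}
In {\upshape(a)} and {\upshape(c)} the cohort laws agree as well.
\end{proposition}
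\begin{proof}
See eAppendix 2.
\end{proof}

Consequently, for sizes that are independent of $U$ and have moments of all orders, \emph{$\Psi$ is identified throughout the model if and only if the sizes are unbounded}. Part (b) and Proposition~\ref{p:cohort} also show that a cohort can identify $\Psi$ when the corresponding TND cannot. No such gap arises in \cite{boyer}.

For clusters of a fixed size, we can say exactly how far identification fails. Fix $0<\ell<h<1$. Let $\mathcal P(\ell,h)$ be the class of populations without covariates in which A1--A4 hold, $M$ is independent of $U$, $\Psi>0$ and $\ell\le d\le h$. Put
\[
\kappa=\log\frac{\sqrt h+\sqrt\ell}{\sqrt h-\sqrt\ell}.
\]

\begin{proposition}\label{p:exact}
Suppose that every cluster has $m\ge2$ members. If two populations in $\mathcal P(\ell,h)$ have the same TND law, their risk ratios satisfy
\[
\Psi'/\Psi\le\coth^2\{(m-1)\kappa/2\}.
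\]
Equality is attained by two populations that also have the same cohort law.
\end{proposition}
\begin{proof}
See eAppendix 2.
\end{proof}

For example, if $d$ varies by at most a factor of four, the largest possible ratio is $4$ for $m=2$, about $1.16$ for $m=4$, and about $1.02$ for $m=6$. Observing the untested does not improve this worst case.

\section*{Estimation}

\subsection*{Recorded cluster sizes}

Suppose that $n$ clusters are sampled, that their sizes are recorded, and that the size distribution is known. Proposition~\ref{p:cohort} suggests the estimator
\[
\widehat\Psi=\sum_{i=1}^nZ_i\Big/\sum_{i=1}^nW_i ,
\]
where $i$ now indexes clusters. Here and below, a ratio estimator is set to zero if its denominator is not positive. By the law of large numbers, $\widehat\Psi$ is consistent under the conditions of that proposition. It requires no model for the outcome, the propensity score or the odds ratio.

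The best attainable precision depends on how often large clusters occur. Fix an unbounded size distribution, and put
\[
\delta=\min\{\ell,(1-h)/5\},\qquad k_n=\max\{k:\Fb(k)\ge1/n\}.
\]
Thus $k_n$ is the typical size of the largest sampled cluster. Define the minimax relative error
\[
\mathcal R_n=\inf_{T}\;\sup\;\E\min\{1,|T/\Psi-1|\}.
\]
The supremum is over populations in $\mathcal P(\ell,h)$ with the given size distribution and with $a,b,c\ge\delta/2$. The infimum is over all estimators based on the cohort data.

\begin{proposition}\label{p:rates}
With constants depending only on $\ell$, $h$ and the size distribution, the following hold.
\begin{enumerate}[label=\upshape(\alph*)]
\item For some $c_0>0$ and all $n\ge2$, $\mathcal R_n\ge c_0\,(n^{-1/2}+e^{-\kappa k_n})$.
\item If $\sum_{j\ge0}\{(1-\ell)^j/\Fb(j+2)\}^{1/2}<\infty$, then $\mathcal R_n$ is of order $n^{-1/2}$. The estimator $\widehat\Psi$ attains this rate, and
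\[
\sqrt n\,(\widehat\Psi-\Psi)\xrightarrow{D}N\bigl(0,\ \Var(Z-\Psi W)/(\E W)^2\bigr).
\]
\item $\mathcal R_n=O(n^{-\epsilon})$ for some $\epsilon>0$ if and only if there is $\beta<\infty$ with $\Fb(k)\ge e^{-\beta k}$ for all $k\ge1$.
\item If $\Fb(k+1)/\Fb(k)\to0$, then $\mathcal R_n=\exp\{-(\kappa+o(1))k_n\}$. In particular, for Poisson sizes,
\[
\mathcal R_n=\exp\Bigl\{-(\kappa+o(1))\frac{\log n}{\log\log n}\Bigr\}.
\]
\end{enumerate}
All the upper bounds are attained using only the sizes and the records of the tested.
\end{proposition}
\begin{proof}
See eAppendix 3.
\end{proof}

The condition in (b) holds for rounded lognormal sizes. It also holds for geometric sizes on $\{0,1,\dots\}$ with mean at least $1/\ell$. In the geometric case, one expected unvaccinated control per cluster, at every value of $U$, is thus enough for root-$n$ inference.

\subsection*{Unknown cluster sizes}

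When only TND data are available, the extrapolation in the illustrative example can be carried out by linear programming. For $X$ with finitely many values, let
\[
r_k=\frac{\sum_x\E[A_x(D_x)_k]}{\sum_x\E[B_xC_x(D_x)_{k-1}]},\qquad k\ge1 .
\]
Given $\rho>1$, consider pairs of a finite nonnegative measure $\alpha_1$ and a probability measure $\alpha_0$ on $[1,\rho]$ such that
\begin{equation}\label{e:lp}
\int t^k\,\alpha_1(dt)=r_k\int t^k\,\alpha_0(dt),\qquad k=1,\dots,K .
\end{equation}
Let $I_K$ be the set of total masses of $\alpha_1$ over all such pairs. Both the objective and the constraints are linear in $(\alpha_1,\alpha_0)$.

\begin{proposition}\label{p:lp}
Suppose that A1--A5 hold, and that $t_0\le s(U)d_x\le\rho t_0$ for every $x$ and some unknown $t_0>0$. Then, for every $K\ge1$, we have $\Psi\in I_K$ and
\[
\sup I_K\le\coth^2\Bigl(\frac K2\log\frac{\rho+1}{\rho-1}\Bigr)\,\inf I_K .
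\]
In particular, $I_K$ shrinks to $\{\Psi\}$ at a geometric rate.
\end{proposition}
\begin{proof}
See eAppendix 3.
\end{proof}

Each $r_k$ is a ratio of means over the observed clusters. Given simultaneous confidence limits for $r_1,\dots,r_K$, each equation in \eqref{e:lp} can be replaced by two linear inequalities. The resulting interval covers $\Psi$ whenever those limits cover the $r_k$.

\section*{Sensitivity analysis}

Individual-level confounders may violate A3. Following the exponential tilt used in \cite{boyer}, suppose instead that
\[
a^0d=e^{\eta(U,X)}\,b\,c^0,\qquad |\eta(U,X)|\le\omega .
\]
The proof of Proposition~\ref{p:tnd} still identifies the ratio $\Psi^\dagger$ obtained by replacing $a^0$ with $bc/d$. Hence $e^{-\omega}\Psi^\dagger\le\Psi\le e^{\omega}\Psi^\dagger$. The parameter $\omega$ now has to account only for departures within clusters.

If A5 is also in doubt, a one-sided conclusion remains. Let $X$ take finitely many values. For $M\ge2$ and $d_x>0$, summing over the ordered pairs counted by $B_xC_x$ gives
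\[
\E\Bigl[\frac{B_xC_x}{D_x+1}\Bigm|U,M\Bigr]
=M(M-1)\,b_xc_x\,\E\Bigl[\frac1{D'+1}\Bigm|U,M\Bigr]
=M\,\frac{b_xc_x}{d_x}\,\{1-(1-d_x)^{M-1}\},
\]
where $D'$ is binomial with parameters $M-2$ and $d_x$. The left side is zero if $M<2$ or $d_x=0$. It is therefore always at most $e^\omega Ma_x^0$, and
\[
\Psi\le e^{\omega}\,\frac{\E A}{\sum_x\E[B_xC_x/(D_x+1)]}
\]
whenever the denominator is positive. This is a lower bound on effectiveness that uses only TND data and allows any dependence between $M$ and $U$. Adding one to a denominator count is a familiar small-sample correction \cite{jewell}.

\section*{Discussion}

The equi-confounding assumption of \cite{boyer} is needed only for confounders that vary within clusters. Confounders shared by a cluster can be left unmeasured and unrestricted, and the marginal risk ratio among the vaccinated is still determined by the tested patients and their cluster labels. This gives a reason to record clinic, neighborhood and period in a TND, even when each combination contains few patients. Proposition~\ref{p:sharp}(b) gives a reason to record catchment sizes as well.

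The result has limits. We assume that members of a cluster are independent given $U$, which describes a shared force of infection better than direct transmission within a household. Odds ratios are not collapsible, so when $U$ varies, neither A3 nor equi-confounding given $X$ alone implies the other. Identification also does not guarantee precision: with Poisson sizes, no estimator converges uniformly at a polynomial rate.

Our minimax results assume recorded sizes that are independent of $U$, and no covariates. We have not determined the optimal rate with unknown sizes, or the exact exponent for exponential tails that fail the condition of Proposition~\ref{p:rates}(b). We have also not studied finite-sample performance by simulation.

\begin{thebibliography}{99}
\bibitem{jackson} Jackson ML, Nelson JC. The test-negative design for estimating influenza vaccine effectiveness. \emph{Vaccine} 31, 2165--2168 (2013).
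\bibitem{schnitzer} Schnitzer ME. Estimands and estimation of COVID-19 vaccine effectiveness under the test-negative design: connections to causal inference. \emph{Epidemiology} 33, 325--333 (2022).
\bibitem{andrews} Andrews LIB, van der Laan L, Gilbert PB. Targeted maximum likelihood estimation of vaccine effectiveness and immune correlates in test-negative design studies with missing data. arXiv:2605.21793 (2026).
\bibitem{li} Li KQ, Shi X, Miao W, Tchetgen Tchetgen EJ. Double negative control inference in test-negative design studies of vaccine effectiveness. arXiv:2203.12509 (2022).
\bibitem{kundu} Kundu S, et al. Sensitivity analysis for the test-negative design. arXiv:2406.06980 (2024).
\bibitem{boyer} Boyer CB, Li KQ, Shi X, Tchetgen Tchetgen EJ. Identification and estimation of vaccine effectiveness in the test-negative design under equi-confounding. arXiv:2504.20360 (2025).
\bibitem{dean} Dean NE, Halloran ME, Longini IM. Temporal confounding in the test-negative design. \emph{Am J Epidemiol} 189, 1402--1407 (2020).
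\bibitem{mh} Mantel N, Haenszel W. Statistical aspects of the analysis of data from retrospective studies of disease. \emph{J Natl Cancer Inst} 22, 719--748 (1959).
\bibitem{breslow} Breslow N. Odds ratio estimators when the data are sparse. \emph{Biometrika} 68, 73--84 (1981).
\bibitem{cfhn} Chernozhukov V, Fern\'andez-Val I, Hahn J, Newey W. Average and quantile effects in nonseparable panel models. \emph{Econometrica} 81, 535--580 (2013).
\bibitem{ddl} Davezies L, D'Haultf\oe uille X, Laage L. Identification and estimation of average causal effects in fixed effects logit models. arXiv:2105.00879 (2021).
\bibitem{lw} Lee S, Weidner M. Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243 (2021).
\bibitem{teicher} Teicher H. Identifiability of mixtures. \emph{Ann Math Statist} 32, 244--248 (1961).
\bibitem{vs} Vandermeulen RA, Scott CD. An operator theoretic approach to nonparametric mixture models. \emph{Ann Statist} 47, 2704--2733 (2019).
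\bibitem{wy} Wu Y, Yang P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann Statist} 47, 857--883 (2019).
\bibitem{miettinen} Miettinen OS. Standardization of risk ratios. \emph{Am J Epidemiol} 96, 383--388 (1972).
\bibitem{mcleish} McLeish D. A general method for debiasing a Monte Carlo estimator. \emph{Monte Carlo Methods Appl} 17, 301--315 (2011).
\bibitem{rg} Rhee CH, Glynn PW. Unbiased estimation with square root convergence for SDE models. \emph{Oper Res} 63, 1026--1043 (2015).
\bibitem{mss} Molchanov I, Schmutz M, Stucki K. Invariance properties of random vectors and stochastic processes based on the zonoid concept. \emph{Bernoulli} 20, 1210--1233 (2014).
\bibitem{jewell} Jewell NP. On the bias of commonly used measures of association for $2\times2$ tables. \emph{Biometrics} 42, 351--358 (1986).
\end{thebibliography}

\newpage
\section*{eAppendix 1\quad Proofs of the identification results}

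\subsection*{1.1\quad Proof of Proposition~\ref{p:cohort}}

\begin{proof}
Since $M$ is independent of $U$, we have $\Psi=\sum_x\E a_x/\sum_x\E a_x^0$. For $M\ge1$, $\E[A/M\mid U,M]=\sum_xa_x$. Hence $\E Z=\sum_x\E a_x$.

For $M\ge j+2$, put
\[
H_{xj}=\frac{B_xC_x\,(M-D_x-2)_j}{(M)_{j+2}} .
\]
This is the proportion of ordered $(j+2)$-tuples of distinct members in which the first is counted by $B_x$, the second is counted by $C_x$, and none of the others is counted by $D_x$. Therefore
\begin{equation}\label{e:H}
0\le H_{xj}\le1,\qquad \E[H_{xj}\mid U,M]=b_xc_x(1-d_x)^j .
\end{equation}
By definition, $W=\sum_x\sum_{j\ge0}\one(M\ge j+2)H_{xj}/\Fb(j+2)$. Monotone convergence and the independence of $M$ and $U$ give
\[
\E W=\sum_x\E\sum_{j\ge0}b_xc_x(1-d_x)^j=\sum_x\E a_x^0 .
\]
The last equality uses both cases of \eqref{e:cell}, which continue to hold after each cell is multiplied by $P_U[X=x]$.
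\end{proof}

\subsection*{1.2\quad Proof of Proposition~\ref{p:tnd}}

\begin{proof}
Let $\mathcal S=\mathbb R^p\times\{0,1\}\times\{1,2\}$ be the space of records of tested people. For Borel $G\subset\mathcal S$, define
\[
\Lambda(G)=s(U)\,P_U[(X,V,Y)\in G],\qquad R=\Lambda(\mathcal S).
\]
The variable $R$ is bounded. It is positive with positive probability, by A4 and the positivity of the denominator of $\Psi$.

\emph{Step 1: what the TND law determines.} Let $G_1,\dots,G_k$ be Borel subsets of $\mathcal S$, not necessarily distinct or disjoint. Let $N(G_1,\dots,G_k)$ count the ordered $k$-tuples of distinct members whose records lie in $G_1,\dots,G_k$ respectively. Conditional independence and A5 give
\[
\E N(G_1,\dots,G_k)=\E\Bigl[(M)_k\prod_{j=1}^kP_U[(X,V,Y)\in G_j]\Bigr]=\mu_k\,\E\prod_{j=1}^k\Lambda(G_j).
\]
The count is a function of $O_{\rm TND}$ and vanishes when nobody is tested. Its mean under the TND law is thus the same quantity divided by the probability that someone is tested. Divide by the corresponding mean for $G_1=\dots=G_k=\mathcal S$, which is positive and finite. It follows that the TND law determines
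\begin{equation}\label{e:moments}
\frac{\E\prod_{j=1}^k\Lambda(G_j)}{\E R^k}\qquad\text{for all }k\ge1\text{ and all }G_1,\dots,G_k .
\end{equation}

\emph{Step 2: comparing two populations.} Let $\Lambda'$ and $R'$ belong to a second population that satisfies A1--A5 and has the same TND law. Take $\Lambda$ and $\Lambda'$ to be independent. By \eqref{e:moments},
\[
\E\prod_{j=1}^k\{R'\Lambda(G_j)\}
=\E[(R')^k]\,\E\prod_{j=1}^k\Lambda(G_j)
=\E[R^k]\,\E\prod_{j=1}^k\Lambda'(G_j)
=\E\prod_{j=1}^k\{R\Lambda'(G_j)\}.
\]
Because the sets may repeat, these identities cover all mixed moments. A bounded random vector is determined in distribution by its mixed moments. Hence the values of $R'\Lambda$ on any finite family of sets have the same joint distribution as those of $R\Lambda'$. The same is then true for any countable family.

\emph{Step 3: writing $\Psi$ through homogeneous functionals.} For a finite measure $\lambda$ on $\mathcal S$, write $\lambda_{vy}(Q)=\lambda(Q\times\{v\}\times\{y\})$. Fix successively finer finite partitions $\mathcal Q_1,\mathcal Q_2,\dots$ of $\mathbb R^p$ that together generate the Borel sets. With $0/0=0$, define
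\[
f(\lambda)=\lambda_{12}(\mathbb R^p),\qquad
g(\lambda)=\lim_{\epsilon\downarrow0}\;\limsup_{j\to\infty}\sum_{Q\in\mathcal Q_j}
\frac{\lambda_{02}(Q)\,\lambda_{11}(Q)}{\lambda_{01}(Q)+\epsilon\{\lambda_{02}(Q)+\lambda_{11}(Q)\}} .
\]
The outer limit is monotone. Both $f$ and $g$ are measurable functions of the values of $\lambda$ on a fixed countable family of sets. Both are multiplied by $t$ when $\lambda$ is multiplied by $t\ge0$.

By A1, $f(\Lambda)=s(U)P_U[V=1,Y^1=2]$. To evaluate $g(\Lambda)$, fix $U$. Let $b_j,c_j,d_j$ be the conditional expectations under $P_U$ of $b,c,d$, given the cell of $\mathcal Q_j$ that contains $X$. The sum in the definition of $g(\Lambda)$ equals
\[
s(U)\int\frac{b_jc_j}{d_j+\epsilon(b_j+c_j)}\,dP_U .
\]
By martingale convergence, $(b_j,c_j,d_j)\to(b,c,d)$ almost surely. The function $bc/\{d+\epsilon(b+c)\}$ is at most $\min(b,c)/\epsilon$, so it is bounded and continuous on $[0,1]^3$, including at the origin. The integral therefore converges to $\int bc/\{d+\epsilon(b+c)\}\,dP_U$. By \eqref{e:cell}, this integrand increases to $a^0$ as $\epsilon\downarrow0$. Hence
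\[
g(\Lambda)=s(U)\,P_U[V=1,Y^0=2].
\]
Since $\E[M\mid U]=\mu_1s(U)$, we obtain $\Psi=\E f(\Lambda)/\E g(\Lambda)$. Likewise $\Psi'=\E f(\Lambda')/\E g(\Lambda')$.

\emph{Step 4: conclusion.} By Step 2, $\E f(R'\Lambda)=\E f(R\Lambda')$ and $\E g(R'\Lambda)=\E g(R\Lambda')$. Homogeneity and independence turn these into
\[
\E R'\;\E f(\Lambda)=\E R\;\E f(\Lambda'),\qquad
\E R'\;\E g(\Lambda)=\E R\;\E g(\Lambda').
\]
Both sides of the second identity are positive and finite. Dividing the first by the second gives $\Psi=\Psi'$.
\end{proof}

\section*{eAppendix 2\quad Proofs of the limits of identification}

\subsection*{2.1\quad Two lemmas}

The first lemma is the classical extremal property of Chebyshev polynomials, together with its dual form. See \cite{wy} for closely related statements. We include a proof because we need the exact constants.

\begin{lemma}\label{l:cheb}
Let $0<\ell<h<\infty$, let $\kappa$ be as in the main text, and put $\varepsilon_k=1/\cosh(k\kappa)$ for $k\ge1$.
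\begin{enumerate}[label=\upshape(\roman*)]
\item There is a polynomial $p_k(t)=\sum_{j=0}^{k-1}\gamma_{kj}t^j$ with $|t\,p_k(t)-1|\le\varepsilon_k$ on $[\ell,h]$. Moreover $\sum_j|\gamma_{kj}|\le L^k$, where $L>1$ depends only on $\ell$ and $h$.
\item There are probability measures $\nu_k^+$ and $\nu_k^-$ on $[\ell,h]$ whose moments agree up to order $k-1$, and for which
\[
\frac{\int t^{-1}\,d\nu_k^+}{\int t^{-1}\,d\nu_k^-}=\frac{1+\varepsilon_k}{1-\varepsilon_k}=\coth^2(k\kappa/2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T_k$ be the Chebyshev polynomial of degree $k$, and let $z(t)=(h+\ell-2t)/(h-\ell)$. Then $z$ maps $[\ell,h]$ onto $[-1,1]$. Also $z(0)=\cosh\kappa$, so $T_k(z(0))=1/\varepsilon_k$.

(i) Take $p_k(t)=\{1-\varepsilon_kT_k(z(t))\}/t$. The numerator vanishes at zero, so $p_k$ is a polynomial of degree $k-1$. The error bound follows from $|T_k|\le1$ on $[-1,1]$. Write $\|\cdot\|$ for the sum of the absolute coefficients of a polynomial, which is submultiplicative. The recursion $T_{k+1}=2zT_k-T_{k-1}$ gives $\|T_k\circ z\|\le L^k$ by induction, with $L=2\|z\|+1$. The same bound then holds for $\|p_k\|$.

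(ii) Let $\ell=t_0<\dots<t_k=h$ be the points at which $T_k(z(t_j))=(-1)^j$. Put $w_j=\prod_{i\ne j}t_i/(t_i-t_j)$, which has sign $(-1)^j$. Lagrange interpolation gives $\sum_jw_jq(t_j)=q(0)$ for every polynomial $q$ of degree at most $k$. Taking $q=1$, $q=T_k\circ z$ and $q=t^i$ in turn,
\[
\sum_jw_j=1,\qquad\sum_j|w_j|=1/\varepsilon_k,\qquad\sum_jw_jt_j^i=0\quad(1\le i\le k).
\]
By the case $i=1$, the sums of $|w_j|t_j$ over even $j$ and over odd $j$ have a common value $J>0$. Let $\nu_k^+$ put mass $|w_j|t_j/J$ at $t_j$ for even $j$, and let $\nu_k^-$ do so for odd $j$. The third identity shows that their moments agree up to order $k-1$. The first two give $\int t^{-1}d\nu_k^\pm=(\varepsilon_k^{-1}\pm1)/(2J)$.
\end{proof}

From now on $0<\ell<h<1$ and $\delta=\min\{\ell,(1-h)/5\}$. The second lemma turns cell probabilities into a population.

\begin{lemma}\label{l:build}
Let $a,b,c,d$ be functions of $U$ with $0\le a,b,c\le\delta$, $0<d\le h$, $c\le d$ and $\E[Mbc]>0$. There is a population without covariates that satisfies A1--A4 and has these cell probabilities. In it, each of the six probabilities $P_U[V=v,Y=y]$ is a fixed affine function of $(a,b,c,d)$.
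\end{lemma}

\begin{proof}
Give $(V,Y^0,Y^1)$ the following distribution under $P_U$, and set $Y=Y^V$.
\begin{center}
\begin{tabular}{ccccccc}
\toprule
$(1,0,2)$ & $(1,2,0)$ & $(1,0,0)$ & $(1,1,1)$ & $(0,2,2)$ & $(0,1,1)$ & $(0,0,0)$\\
\midrule
$a$ & $bc/d$ & $\delta-bc/d$ & $c$ & $b$ & $d$ & $1-\delta-a-b-c-d$\\
\bottomrule
\end{tabular}
\end{center}
The entries are nonnegative because $bc/d\le\delta$ and $4\delta+h<1$. We have $c^0=c$ and $a^0=bc/d$, so A1--A4 hold. The two untested cells have probabilities $\delta$ and $1-\delta-a-b-c-d$.
\end{proof}

In these populations, the probability of any configuration of $m$ members, given $U$, is a fixed polynomial of degree at most $m$ in $(a,b,c,d)$.

\subsection*{2.2\quad Proof of Proposition~\ref{p:sharp}}

\begin{proof}
Fix any $0<\ell<h<1$. All the populations below are built by Lemma~\ref{l:build}.

(a) Suppose that $M\le m$. Take $a=b=c=\delta$, and draw $d$ from $\nu_{m+1}^+$ in one population and from $\nu_{m+1}^-$ in the other. The moments of $d$ agree up to order $m$, so the cohort laws agree. The risk ratios, $\Psi=1/(\delta\E[1/d])$, differ by Lemma~\ref{l:cheb}(ii).

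(b) Put $\sigma=K+1/2$. In the expansion $(1-z)^\sigma=\sum_j(-1)^j\binom\sigma jz^j$, every coefficient with $j\ge K+1$ has sign $(-1)^{K+1}$, and its absolute value is of exact order $j^{-\sigma-1}$. Let $\Pr[M=j]$ be proportional to $|\binom\sigma j|$ for $j\ge K+1$, and zero otherwise. Then $M$ is unbounded and $\E M^K<\infty$. Its generating function is
\[
\E z^M=c_1(1-z)^\sigma+q(z),\qquad0\le z\le1,
\]
for a constant $c_1$ and a polynomial $q$ of degree at most $K$. Write $\pi=(a,b,c,d)$. For $y\in[0,1]^4$,
\begin{equation}\label{e:pgf}
\E\bigl[(1-y_1)^A(1-y_2)^B(1-y_3)^C(1-y_4)^D\bigr]=c_1\E[(\pi\cdot y)^\sigma]+\E[q(1-\pi\cdot y)] .
\end{equation}

Take $\pi=\xi\,(\delta,\delta,\delta,t)$ and put $w=1/(1+2^{-\sigma})$. In the first population, with probability $w$ set $\xi=1/2$ and draw $t$ from $\nu_{K+1}^+$. With the remaining probability $2^{-\sigma}w$, set $\xi=1$ and draw $t$ from $\nu_{K+1}^-$. In the second population, exchange $\nu_{K+1}^+$ and $\nu_{K+1}^-$. If $\phi$ is homogeneous of degree $e$, the difference between the two values of $\E\phi(\pi)$ is
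\begin{equation}\label{e:diff}
w\,(2^{-e}-2^{-\sigma})\int\phi(\delta,\delta,\delta,t)\,(\nu_{K+1}^+-\nu_{K+1}^-)(dt).
\end{equation}
For $\phi(\pi)=(\pi\cdot y)^\sigma$, the factor before the integral is zero. For a monomial of degree at most $K$, the integral is zero. Hence \eqref{e:pgf} is the same in the two populations, and so are the TND law and $\E a$. For $\phi=bc/d$ we have $e=1\ne\sigma$, and the integral in \eqref{e:diff} is positive by Lemma~\ref{l:cheb}(ii). Thus the values of $\Psi=\E a/\E[bc/d]$ differ.

(c) Choose $m\ge1$ with $\Pr[M=m]>0$, and include $M$ in $U$. Take $a=b=c=\delta$. When $M=m$, draw $d$ from $\nu_{m+1}^+$ in one population and from $\nu_{m+1}^-$ in the other. When $M\ne m$, set $d=\ell$ in both. The cohort laws agree given each value of $M$, but the values of $\E[Mbc/d]$ differ.
\end{proof}

\subsection*{2.3\quad Proof of Proposition~\ref{p:exact}}

\begin{proof}
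Put $k=m-1$. For $0\le j\le m-2$, the TND law determines
\[
\frac{\E[BC(D)_j]}{\E A}=\frac{(m)_{j+2}}{m}\;\frac{\E[bc\,d^j]}{\E a}.
\]
It therefore determines $\zeta=\E[bc\,p_k(d)]/\E a$. Since $bc\,p_k(d)=a^0\,d\,p_k(d)$, Lemma~\ref{l:cheb}(i) gives $1-\varepsilon_k\le\zeta\Psi\le1+\varepsilon_k$. The same holds for $\Psi'$. Hence
\[
\frac{\Psi'}{\Psi}\le\frac{1+\varepsilon_k}{1-\varepsilon_k}=\coth^2(k\kappa/2).
\]

For equality, let $\xi_1,\xi_2$ be independent fair $\{0,1\}$ variables, and apply Lemma~\ref{l:build} with
\[
a=\delta,\qquad b=\delta\xi_1,\qquad c=\delta\xi_2 .
\]
In the first population, draw $d$ from $\nu_k^+$ if $\xi_1=\xi_2$ and from $\nu_k^-$ otherwise. In the second, exchange the two measures.

Every cohort probability is the mean of a polynomial of degree at most $m$ in $(\xi_1,\xi_2,d)$, so it is enough to compare monomials. In both populations, the distribution of $d$ given $\xi_1$ alone, or given $\xi_2$ alone, is $(\nu_k^++\nu_k^-)/2$. A monomial that omits $\xi_1$ or $\xi_2$ thus has the same mean in both. A monomial that contains both has degree $j\le m-2=k-1$ in $d$. Its mean is $\frac14\int t^j\,d\nu_k^\pm$, which is again the same in both. The cohort laws therefore agree.

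Finally, $\E a=\delta$ in both populations, while $\E a^0=\frac14\delta^2\int t^{-1}d\nu_k^\pm$. By Lemma~\ref{l:cheb}(ii), the ratio of the two values of $\Psi$ is $\coth^2(k\kappa/2)$.
\end{proof}

\section*{eAppendix 3\quad Proofs of the estimation results}

\subsection*{3.1\quad Proof of Proposition~\ref{p:rates}}

\begin{proof}
(a) We use Le Cam's two-point argument. Suppose that two populations in the class have $\Psi_2/\Psi_1\ge1+\Delta$, with $0<\Delta\le1$. For any number $T$,
\[
|T/\Psi_1-1|+|T/\Psi_2-1|\ge1-\Psi_1/\Psi_2\ge\Delta/2 .
\]
The lower bound $\Delta/2$ remains valid when each term is truncated at one. Integrating against the minimum of the two sampling distributions gives
\begin{equation}\label{e:lecam}
\mathcal R_n\ge\Delta\,(1-\mathrm{TV})/4,
\end{equation}
where $\mathrm{TV}$ is their total variation distance.

First apply Lemma~\ref{l:build} with $a=b=c=\delta$ and $d$ drawn from $\nu_{k_n+1}^\pm$. Since $\varepsilon_k\ge e^{-\kappa k}$, we may take $\Delta=e^{-\kappa(k_n+1)}$. The two sampling distributions coincide on the event that no cluster has more than $k_n$ members. As $\Fb(k_n+1)<1/n$, this event has probability at least $(1-1/n)^n\ge1/4$. Thus $\mathcal R_n\ge e^{-\kappa(k_n+1)}/16$.

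Next take $b=c=\delta$, $d=\ell$ and $a\in\{\delta/2,\delta\}$. Let $\Pr[a=\delta]$ be $1/2$ in one population and $1/2+1/(4\sqrt n)$ in the other, so that $\Delta=1/(6\sqrt n)$. Even if $a$ were observed in every cluster, the Kullback--Leibler divergence would be at most $n$ times the chi-squared divergence for one cluster, which is $1/(4n)$. Pinsker's inequality gives $\mathrm{TV}\le1/2$. By \eqref{e:lecam}, $\mathcal R_n\ge1/(48\sqrt n)$. The two bounds together prove (a).

For the upper bounds we use one observation. If the numerator and denominator of a ratio are estimated with relative errors $e_1$ and $e_2$, the truncated relative error of the ratio is at most
\begin{equation}\label{e:ratio}
2(|e_1|+|e_2|).
\end{equation}
This is immediate if $|e_2|\ge1/2$. Otherwise it follows from $|(1+e_1)/(1+e_2)-1|\le2|e_1-e_2|$. Throughout the class, $\E a\ge\delta/2$ and $\E a^0\ge\delta^2/4$. Also, $Z$ is bounded by $1/\Fb(1)$ and has mean $\E a$.

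(b) By \eqref{e:H}, the $j$th term of $W$ has second moment at most $(1-\ell)^j/\Fb(j+2)$. Minkowski's inequality gives
\[
(\E W^2)^{1/2}\le\sum_{j\ge0}\{(1-\ell)^j/\Fb(j+2)\}^{1/2}<\infty,
\]
uniformly over the class. Since $\E W=\E a^0$, \eqref{e:ratio} shows that $\widehat\Psi$ has risk $O(n^{-1/2})$, which matches (a). The limiting distribution follows from the central limit theorem for $Z-\Psi W$ and Slutsky's lemma.

For (c) and (d), fix $k\ge1$ and replace $W$ by
\[
W^{(k)}=\frac{\one(M\ge k+1)}{\Fb(k+1)}\sum_{j=0}^{k-1}\gamma_{kj}\,\frac{BC\,(D)_j}{(M)_{j+2}} .
\]
Each fraction in the sum is a proportion of ordered tuples. It lies in $[0,1]$ and has conditional mean $bc\,d^j$. Hence $\E W^{(k)}=\E[bc\,p_k(d)]$. By Lemma~\ref{l:cheb}(i), the relative bias for $\E a^0$ is at most $\varepsilon_k\le2e^{-\kappa k}$, and the variance is at most $L^{2k}/\Fb(k+1)$. Using \eqref{e:ratio}, there is a constant $c_2$ such that
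\begin{equation}\label{e:upper}
\mathcal R_n\le c_2\Bigl\{e^{-\kappa k}+\frac{L^k}{\{n\Fb(k+1)\}^{1/2}}\Bigr\}\qquad\text{for all }n,k\ge1 .
\end{equation}

(c) Suppose that $\Fb(k)\ge e^{-\beta k}$ for all $k$. For large $n$, take $k=\lfloor\log n/(4\log L+2\beta)\rfloor$ in \eqref{e:upper}. The second term is $O(n^{-1/4})$, and the first is bounded by a constant times a negative power of $n$.

Conversely, suppose that $\mathcal R_n=O(n^{-\epsilon})$. By (a), $k_n\ge c_3\log n$ for some $c_3>0$ and all large $n$. For large $k$, take $n=\lceil e^{k/c_3}\rceil$. Then $k_n\ge k$, so $\Fb(k)\ge1/n\ge e^{-k/c_3}/2$. Since $\Fb$ is everywhere positive, a large enough $\beta$ covers all $k\ge1$.

(d) The sizes are unbounded, so $k_n\to\infty$. Fix $0<\epsilon<1$ and take $k=\lfloor(1-\epsilon)k_n\rfloor$. Since $\Fb(k_n)\ge1/n$,
\[
n\Fb(k+1)\ge\frac{\Fb(k+1)}{\Fb(k_n)}=\prod_{j=k+1}^{k_n-1}\frac{\Fb(j)}{\Fb(j+1)} .
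\]
There are at least $\epsilon k_n-1$ factors, and the smallest tends to infinity. The product therefore grows faster than any exponential function of $k_n$, and the second term of \eqref{e:upper} is eventually below $e^{-\kappa k_n}$. Thus $\limsup k_n^{-1}\log\mathcal R_n\le-(1-\epsilon)\kappa$. Letting $\epsilon\downarrow0$ and using (a) gives the first claim.

For Poisson sizes with mean $\lambda$, we have $\Fb(k+1)/\Fb(k)\le\lambda/(k+1)$ and $-\log\Fb(k)\sim k\log k$. Hence $k_n\sim\log n/\log\log n$.
\end{proof}

\subsection*{3.2\quad Proof of Proposition~\ref{p:lp}}

\begin{proof}
Write $s=s(U)$ and $\theta=\sum_x\E[s\,a_x^0]>0$. By A5 and \eqref{e:cell},
\[
\E[A_x(D_x)_k]=\mu_{k+1}\E[s\,a_x(s\,d_x)^k],\qquad
\E[B_xC_x(D_x)_{k-1}]=\mu_{k+1}\E[s\,a_x^0(s\,d_x)^k].
\]
Define measures on $[1,\rho]$ by
\[
\alpha_1(G)=\frac1\theta\sum_x\E[s\,a_x\one(s\,d_x/t_0\in G)],\qquad
\alpha_0(G)=\frac1\theta\sum_x\E[s\,a_x^0\one(s\,d_x/t_0\in G)].
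\]
They satisfy \eqref{e:lp} and have total masses $\Psi$ and $1$. Hence $\Psi\in I_K$.

Now let $(\alpha_1,\alpha_0)$ and $(\alpha_1',\alpha_0')$ be any two pairs satisfying \eqref{e:lp}, and let $\psi$ and $\psi'$ be the total masses of $\alpha_1$ and $\alpha_1'$. For $1\le k\le K$,
\[
\iint(tu)^k\,\alpha_1(dt)\,\alpha_0'(du)
=r_k\int t^k\,d\alpha_0\int u^k\,d\alpha_0'
=\iint(tu)^k\,\alpha_1'(dt)\,\alpha_0(du).
\]
Apply Lemma~\ref{l:cheb}(i) on the interval $[1,\rho^2]$, for which $\kappa=\log\{(\rho+1)/(\rho-1)\}$. The polynomial $z\,p_K(z)$ has degree $K$ and no constant term. Evaluated at $z=tu$, it therefore has the same integral under the two product measures. It lies between $1-\varepsilon_K$ and $1+\varepsilon_K$ on $[1,\rho^2]$, and the product measures have masses $\psi$ and $\psi'$. Hence $(1-\varepsilon_K)\psi\le(1+\varepsilon_K)\psi'$, which is the stated bound.
\end{proof}

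\end{document}
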